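\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\textit{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Continuous Greedy for Non-monotone Submodular Functions: The Exact Factor of One Plain Run and a Barrier for Stationary Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Fadaei, Fazli and Safari combined two runs of the plain continuous greedy process with a pruning step, and obtained a $0.13$-approximation for non-monotone submodular maximization over a packing polytope. We ask how far this approach can go, working in continuous time with exact gradients. One run of the plain process has factor exactly $1-\ln 2\approx 0.3069$, even if it is followed by optimal pruning. Hence the combined algorithm has factor at least $1-\ln 2$. We show that its factor is below $0.439$ even with optimal pruning.

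Our main result concerns one unit-time run of a \emph{stationary} variant of the process. Such a variant slows each coordinate by a fixed non-increasing Lipschitz function of its value, and may put a fixed cap on the entries of the direction. The plain and the measured processes are special cases. No stationary variant has factor above $0.3972$, even with optimal pruning. This bound cannot be lowered to $1/e$: the measured process with cap $0.9$ has factor at least $0.3695$, with no pruning or local search.

\section{Introduction}
The continuous greedy process starts at the origin and, for one unit of time, moves in the feasible direction of largest gain. For monotone submodular functions it achieves the optimal factor $1-1/e$ \cite{CCPV11}. Fadaei, Fazli and Safari \cite{FFS11} applied the same process to non-monotone functions. We study the limits of their algorithm and of its natural modifications.

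\begin{definition}
An instance consists of a submodular function $f\colon 2^X\to\mathbb{R}_+$, with multilinear extension $F$, and a packing (that is, down-monotone) polytope $P\subseteq[0,1]^X$. We write $\OPT=\max_{x\in P}F(x)$.
\end{definition}

\begin{definition}
A stationary process is a pair $(\varphi,\gamma)$. The damping $\varphi\colon[0,1]\to[0,1]$ is Lipschitz and non-increasing with $\varphi(0)=1$, and the cap $\gamma$ lies in $(0,1]$. A run is an absolutely continuous path $y(t)$, $0\le t\le 1$, with $y(0)=\zero$ and, for almost every $t$,
\[
y_i'=\varphi(y_i)\,v_i(t),\qquad
v(t)\in\operatorname*{argmax}_{v\in P\cap[0,\gamma]^X}\ \sum_{i\in X}v_i\,\varphi(y_i)\,\partial_iF(y).
\]
The plain process is $(1,1)$, and the measured process is $(1-y,1)$.
\end{definition}

The endpoint of a run is feasible, since $y(1)\le\int_0^1v(t)\,dt\in P$.

\begin{definition}
The factor of a process is the infimum of $F(y(1))/\OPT$ over all instances and runs. Its factor with optimal pruning is the infimum of $\max\{F(z)\colon \zero\le z\le y(1)\}/\OPT$.
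\end{definition}

Optimal pruning is at least as good as stopping early, or as applying any unconstrained maximization algorithm to the box below $y(1)$.

\paragraph{\bf Background}
The algorithm of \cite{FFS11} runs the plain process, prunes the result by the local search of Feige et al.~\cite{FMV11}, and runs the process again on a residual polytope. Its stated guarantee is $\frac{2e-2}{13e-9}\approx0.13$. Chekuri et al.~\cite{CVZ14} reached $0.325$, using fractional local search on restricted polytopes $P\cap[0,\gamma]^X$. Feldman, Naor and Schwartz \cite{FNS11} introduced the measured process and proved the factor $1/e\approx0.3679$.

The next improvements all paired the process with another algorithm. Ene and Nguyen \cite{EN16} obtained $0.372$ by capping the direction during a first stage and adding a double greedy step. Buchbinder and Feldman obtained $0.385$ \cite{BF19} and then $0.401$ \cite{BF24} by guiding the process with local optima. It is natural to ask whether a better damping or cap could have done as well alone.

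\subsection{Our Results}
Table~\ref{tab:results} lists our bounds. The main one is Theorem~\ref{thm:barrier}: with optimal pruning, every stationary process has factor at most
\[
\alpha^*=2\left(\sqrt{\frac{14+e}{8}}-1\right)^2<0.3972 .
\]
Together with Theorem~\ref{thm:beyond}, this places the best factor of a stationary process between $0.3695$ and $0.3972$. We do not determine this number exactly, nor the exact factor of the two-run algorithm of \cite{FFS11}. Our limits concern these algorithms and the fractional points they produce. They are not hardness results for the problem itself.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Known} & \textbf{Our guarantee} & \textbf{Our limit}\\
\hline\hline
Plain process, one run & -- & $1-\ln2$ & $1-\ln2$\\
\hline
Measured process, one run & $1/e$ \cite{FNS11} & -- & $1/e$\\
\hline
No damping, best cap, one run & -- & $1-\ln2$ & $2/(3\sqrt3)$\\
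\hline
Best stationary process, one run & $1/e$ \cite{FNS11} & $0.3695$ & $0.3972$\\
\hline
Combined, black-box pruning & $0.13$ \cite{FFS11} & $1-\ln2$ & $23/60$\\
\hline
Combined, optimal pruning & $0.13$ \cite{FFS11} & $1-\ln2$ & $0.439$\\
\hline
\end{tabular}
\caption{Guarantees and limits. The limit $23/60$ uses unfavourable tie-breaking. The other limits hold for every tie-breaking rule and with optimal pruning.}
\label{tab:results}
\end{table}

\subsection{Preliminaries}
\paragraph{Multilinear Extension}
The function $F$ is non-negative and its gradient is \emph{antitone}: $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. A function with an antitone gradient is concave along non-negative directions (see \cite{CCPV11}). We write $\circ$ for the coordinatewise product, and $x(S)=\sum_{i\in S}x_i$.

\paragraph{Runs}
For a run, let $\Phi(t)=F(y(t))$ and $g_i(t)=\partial_iF(y(t))$. Each $g_i$ is non-increasing. Since $P$ is down-monotone, $y_i'g_i\ge0$ almost everywhere. So $\Phi$ is non-decreasing, and a coordinate with $g_i(s)<0$ does not move after time $s$.

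\paragraph{The Front}
The \emph{front} of $(\varphi,\gamma)$ is the solution of $a'=\gamma\varphi(a)$, $a(0)=0$. It is the path of a coordinate that always moves at full speed, and every run has $y_i(t)\le a(t)$. As $\varphi$ is Lipschitz, the front never reaches a zero of $\varphi$, so it is strictly increasing. As $\varphi$ is non-increasing, the front is concave.

\paragraph{Splitting the Coordinates}
Fix an optimal point $o\in P$. For $x,z\in[0,1]^X$ let
\[
G(x,z)=F\big(o\circ x+(\one-o)\circ z\big).
\]
Then $G$ is non-negative with an antitone gradient, $G(y,y)=F(y)$ and $G(\one,\zero)=\OPT$. Concavity along $(x-y,\zero)$ gives
\begin{equation}\label{eq:tangent}
F(y)+\sum_io_i(x_i-y_i)\,\partial_iF(y)\ \ge\ G(x,y)\qquad\text{if }x\ge y.
\end{equation}
Concavity on the segment from $(x,\zero)$ to $(x,z/a)$ gives the following form of a standard bound \cite{FNS11}:
\begin{equation}\label{eq:height}
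G(x,z)\ \ge\ (1-a)\,G(x,\zero)\qquad\text{if }z\le a\one,\ 0\le a\le1.
\end{equation}

\subsection{Recent Developments}
Aggarwal and Lu \cite{AL26} raised the factor for packing polytopes to $4/9$, and Aggarwal and Du \cite{AD26} raised it to $2\sqrt3-3\approx0.4641$. Their algorithms may query the whole cube. The oracle bound $0.478$ of Oveis Gharan and Vondr\'ak \cite{OV11} was lowered to $8/17$ by Feldman and Kuhnle \cite{FK26}, and to about $0.4704$ in \cite{AL26}. See also \cite{Thr27} on the optimal threshold. All the limits in Table~\ref{tab:results} are below $2\sqrt3-3$, so none of them can follow from oracle hardness.

The closest limits for particular methods that we know are the following. Aggarwal and Du \cite[Theorem 3.4]{AD26} show that $2\sqrt3-3$ is optimal for their comparison method with downward maps. Chen et al.~\cite{CDYXG23} show that stationary points of $F$ can be arbitrarily bad. Buchbinder and Feldman \cite{BF18} give a tight $1/e$ example for a discrete greedy algorithm. Luring greedy to a nearly worthless element that spoils the optimum is a familiar device in such examples, and we use it too. The tightness of $1/e$ for the measured process may be folklore. That device alone does not stop a slow process. In our main example the spoiling element is valuable, and its gain also serves to keep part of the optimum out of the solution.

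\section{A Family of Examples}
The instances of this section have three special elements $w,c,h$ and a large set $B$. The good solution is $\{w,c\}$, and $h$ destroys its value. In the polytope, $w$ competes with $h$ and $B$, while $c$ is free. The elements of $B$ can only take tiny values, so they are hardly damped.

\begin{lemma}\label{lem:gadget}
Fix a stationary process and $T\in(0,1]$. Let $K=a(T)$ and $\bar a(t)=\min\{a(t),K\}$. Let $p,q,\lambda,\nu\ge0$ and $Q=q+\nu$. Let $J\colon[0,1]\to\mathbb{R}_+$ be concave and non-decreasing with a Lipschitz derivative. Suppose that
\begin{enumerate}
\item[(i)] $\lambda+\nu=QK$ and $q\ge QK$, with $q=QK$ if $T<1$;
\item[(ii)] $Q\,a'(t)\big(K-\bar a(t)\big)+J'(t)\ \ge\ p-(p+\lambda)\bar a(t)-J(t)$ for all $t\in[0,1]$.
\end{enumerate}
Then for every $\epsilon>0$ there is an instance with $\OPT\ge p+q$ on which the run is unique and $F(z)\le qK+J(1)+\epsilon$ for all $z\le y(1)$.
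\end{lemma}

\begin{proof}
Extend $J$ to $[0,\infty)$ with constant slope $J'(1)$. Fix a small $\eta>0$, and then a large integer $m$. Put $\delta=m^{-1/2}\le\gamma$. The notation $o(1)$ refers to $m\to\infty$ and is uniform in $t$. Let $b(t)$ solve $b'=\varphi(\delta b)$, $b(0)=0$. It is strictly increasing and $b(t)=t+o(1)$.

\emph{The instance.} Let $X=\{w,c,h\}\cup B$ with $|B|=m$. For a set $S$ with indicator vector $x$, put $\xi=\delta|S\cap B|$ and define $f=f_0+\eta f_1$, where
\begin{align*}
f_0(S)&=(1-x_h)(p\,x_w+q\,x_c)+x_h\big(\lambda(1-x_w)+\nu(1-x_c)\big)+(1-x_w)J(\xi),\\
f_1(S)&=b(T)(x_c+x_h)+\xi\,(3-x_c-x_h).
\end{align*}
The first two terms of $f_0$ form a directed cut function. The third is submodular because $J$ is concave and non-decreasing. The function $f_1$ is quadratic with non-positive cross terms. So $f$ is submodular, and it is clearly non-negative. Let
\[
P=\big\{v\in[0,1]^X\colon\ v_w+v_h/\gamma\le1,\quad v_w+v_i/\delta\le1\ \ \forall i\in B\big\}.
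\]
The set $\{w,c\}$ is feasible and has value at least $p+q$.

\emph{The run.} Consider the path $y^*$ given by
\[
y^*_w=0,\qquad y^*_c=y^*_h=\bar a(t),\qquad y^*_i=\delta b(t)\quad(i\in B).
\]
At any point with $y_w=0$ and $y_i=\delta b(t)$ for all $i\in B$, condition (i) gives
\begin{equation}\label{eq:ch}
\partial_cF=q-Qy_h+\eta\big(b(T)-b(t)\big),\qquad
\partial_hF=Q(K-y_c)+\eta\big(b(T)-b(t)\big).
\end{equation}
Under independent rounding of such a point, $\xi$ has mean $b(t)$ and variance at most $\delta$. One element of $B$ changes $\xi$ by $\delta$. Since $J$ and $J'$ are Lipschitz, at $y^*(t)$ we have
\begin{equation}\label{eq:wB}
\partial_wF=p-(p+\lambda)\bar a(t)-J(t)+o(1),\qquad
\delta^{-1}\partial_iF\ge J'(t)+\eta-o(1)\quad(i\in B).
\end{equation}
Write $d_j=\varphi(y_j)\partial_jF(y)$. Let $U$ be the relatively open set of points at which
\begin{equation}\label{eq:U}
d_i>0\ \ \forall i\in B\qquad\text{and}\qquad
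d_w<L:=\gamma\max\{d_h,0\}+\delta\sum_{i\in B}d_i .
\end{equation}
At $y^*(t)$, equation \eqref{eq:ch} gives $\gamma\max\{d_h,0\}\ge Qa'(t)(K-\bar a(t))$. With \eqref{eq:wB}, $\delta m=\delta^{-1}$ and (ii), this yields $L-d_w\ge\eta-o(1)$. So $y^*$ lies in $U$ for large $m$.

At a point of $U$, fix $v_w$ and optimize over $v_h$ and the $v_i$, $i\in B$. These coordinates and $w$ together contribute $v_wd_w+(1-v_w)L$. Thus every optimal direction has $v_w=0$ and $v_i=\delta$ on $B$. So a run satisfies $y_w=0$, $y_i=\delta b(t)$ and \eqref{eq:ch} for as long as it stays in $U$.

Before time $T$ both derivatives in \eqref{eq:ch} are positive, because $y_c,y_h\le a(t)\le K$. Hence $c$ and $h$ follow the front. If $T<1$, then after time $T$ both derivatives are negative by (i), and $c$ and $h$ stop. Therefore $y^*$ is a run, and every run agrees with $y^*$ until it first leaves $U$. As $y^*$ stays in $U$, it is the only run.

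\emph{The value.} Let $F_0$ be the multilinear extension of $f_0$. By (i), its derivatives at $y^*(1)$ in $c$, $h$ and $B$ are non-negative. They remain so at all lower points. Hence for $z\le y^*(1)$,
\[
F_0(z)\le F_0(y^*(1))=qK+K(\lambda+\nu-QK)+J(1)+o(1)=qK+J(1)+o(1).
\]
On this box the extension of $\eta f_1$ is at most $5\eta$. Taking $\eta=\epsilon/10$ and $m$ large finishes the proof.
\end{proof}

We use two choices of the parameters. In the first, $h$ is worthless.

\begin{lemma}\label{lem:worthless}
Fix a stationary process and $T\in(0,1]$, and let $R$ solve $R'=1-\bar a-R$, $R(0)=0$. The conditions of Lemma~\ref{lem:gadget} hold with $p=1$, $q=\lambda=\nu=0$ and $J(t)=\max_{\tau\le t}R(\tau)$.
\end{lemma}

\begin{proof}
The function $e^tR'(t)=1-\int_0^te^\tau\bar a'(\tau)\,d\tau$ is non-increasing. So $R'$ is positive and decreasing up to its first zero, if it has one, and is non-positive afterwards. Thus $J'=\max\{R',0\}$, which is Lipschitz and non-increasing. Condition (i) is trivial, and (ii) follows from $J'+J\ge R'+R=1-\bar a$.
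\end{proof}

In the second, $h$ does much of the work of displacing $w$, and $B$ supplies only the remainder.

\begin{lemma}\label{lem:valuable}
Fix a stationary process, $Q\in(0,1)$ and $\kappa\in[0,1]$. Put
\[
M=(e-2)\kappa,\qquad K=\min\Big\{a(1),\ \frac{1-M}{1+Q}\Big\},\qquad r(t)=\max\{K-a(t),0\}.
\]
Suppose that
\begin{gather}
1-Q-K\ \le\ M\ \le\ (1-Q)(1-K),\label{eq:signs}\\
Q\,a'(t)\,r(t)+\kappa(1-t)\ \ge\ (1-Q)\,r(t)\qquad\forall t\in[0,1].\label{eq:displace}
\end{gather}
Then the factor of the process with optimal pruning is at most $\dfrac{(1-K)(K+M)}{1-QK}$.
\end{lemma}

\begin{proof}
Define $T$ by $a(T)=K$, and set
\begin{gather*}
p=(1-Q)K+M,\qquad q=1-K-M,\\
\lambda=(1-Q)(1-K)-M,\qquad \nu=K+Q-1+M,\\
J(t)=M-\kappa\,(e^{1-t}-2+t).
\end{gather*}
Then $q+\nu=Q$, $\lambda+\nu=QK$ and $p+\lambda=1-Q$. By \eqref{eq:signs}, $\lambda,\nu\ge0$. The definition of $K$ gives $q\ge QK$, with equality when $T<1$. So (i) holds.

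We have $J(0)=0$, $J(1)=M$ and $J'(t)=\kappa(e^{1-t}-1)$, so $J$ is non-negative, non-decreasing and concave. Moreover $J'+J=M+\kappa(1-t)$ and $p-(p+\lambda)\bar a=(1-Q)r+M$. Hence (ii) is exactly \eqref{eq:displace}. Finally, $p+q=1-QK$ and $qK+J(1)=(1-K)(K+M)$.
\end{proof}

\section{The Plain Process}
The first choice is tight for every uncapped process whose damping lies between the plain and the measured ones. The guarantee below is the analysis of \cite{FNS11}, stopped at the best time.

\begin{theorem}\label{thm:exact}
Let $(\varphi,1)$ be a stationary process with $\varphi(y)\ge1-y$ for all $y$. Its factor, with or without optimal pruning, equals
\[
\rho=\max_{0\le t\le1}\int_0^te^{\tau-t}\big(1-a(\tau)\big)\,d\tau .
\]
This is $1/e$ for the measured process and $1-\ln2$ for the plain process. For the plain process the bound is tight already under a cardinality constraint $|S|\le k$.
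\end{theorem}

\begin{proof}
Let $R(t)$ be the integral above, so that $R'=1-a-R$. Put $u_i=o_i(1-y_i)/\varphi(y_i)$, with $u_i=0$ if $y_i=1$. Then $u\le o$, so $u\in P$. By the choice of $v(t)$, \eqref{eq:tangent} and \eqref{eq:height},
\[
\Phi'\ \ge\ \sum_io_i(1-y_i)g_i\ \ge\ G(\one,y)-\Phi\ \ge\ (1-a)\OPT-\Phi .
\]
Hence $\Phi(1)\ge\Phi(t)\ge R(t)\OPT$ for every $t$. Lemmas~\ref{lem:gadget} and~\ref{lem:worthless} with $T=1$ give the matching limit.

For the measured process, $a=1-e^{-t}$ and $R=te^{-t}$. For the plain process, $a=t$ and $R=2-t-2e^{-t}$, whose maximum is $R(\ln2)=1-\ln2$.

For the last claim, let $X=W\cup B\cup\{h\}$ with $|W|=|B|=m$, and let $k=m+1$. Take $J$ from Lemma~\ref{lem:worthless} with $T=1$. With $\omega=|S\cap W|/m$ and $\xi=|S\cap B|/m$, let
\[
f(S)=(1-x_h)\,\omega+(1-\omega)J(\xi)+\eta(x_h+\xi).
\]
This function is non-negative and submodular as before, and $f(W)=1$. At the point $t\one_{B\cup\{h\}}$ we have $\partial_hF=\eta$ and
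\[
m\,\partial_iF=J'(t)+\eta+o(1)\quad(i\in B),\qquad
m\,\partial_iF=1-t-J(t)+o(1)\quad(i\in W).
\]
For large $m$, the derivatives on $B\cup\{h\}$ are positive and strictly larger than those on $W$. This persists in a neighbourhood of the path, so $t\one_{B\cup\{h\}}$ is the only run. Every subset of $B\cup\{h\}$ has value at most $1-\ln2+2\eta$.
\end{proof}

\section{Damped and Capped Processes}

\subsection{A barrier for all stationary processes}
A slower process does better against a worthless $h$. It pays for this on the element $c$, which it cannot raise above $a(1)$.

\begin{theorem}\label{thm:barrier}
With optimal pruning, every stationary process has factor at most $\alpha^*<0.3972$. If $\varphi\equiv1$, then for every cap this factor is at most $2/(3\sqrt3)<0.385$.
\end{theorem}

\begin{proof}
We first show that \eqref{eq:displace} holds for every stationary process when $\kappa=(1-Q)^2/(4Q)$. At $t=1$ both sides vanish. For $t<1$, concavity of the front gives $a'(t)(1-t)\ge a(1)-a(t)\ge r(t)$. Therefore
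\[
Qa'r+\kappa(1-t)\ \ge\ \frac{Qr^2}{1-t}+\kappa(1-t)\ \ge\ 2\sqrt{Q\kappa}\;r=(1-Q)\,r .
\]
We now distinguish three cases.

Suppose $a(1)>0.42$. Take $Q=1/2$ and $\kappa=1/8$. Then $0.089<M<0.09$ and $0.42<K<0.61$, so \eqref{eq:signs} holds. With $u=2-K$, the bound of Lemma~\ref{lem:valuable} is
\[
\frac{2(u-1)(2+M-u)}{u}=2\Big(3+M-u-\frac{2+M}{u}\Big)\le2\big(\sqrt{2+M}-1\big)^2=\alpha^* .
\]

Suppose $0.39<a(1)\le0.42$. Take $Q=3/5$ and $\kappa=1/15$. Then $0.047<M<0.048$ and $K=a(1)$, so \eqref{eq:signs} holds. The bound is at most
\[
\frac{(1+M)^2/4}{1-0.6\cdot0.42}<0.37 .
\]

Suppose $a(1)\le0.39$. Take one element, $f(S)=|S|$ and $P=[0,1]$. The ratio is $a(1)$. This proves the first claim.

Now let $\varphi\equiv1$, so that $a(t)=\gamma t$. Take $Q=1/(1+\gamma)$ and $\kappa=0$. Then \eqref{eq:displace} holds with equality. Also $K=\min\{\gamma,\frac{1+\gamma}{2+\gamma}\}\ge\frac{\gamma}{1+\gamma}=1-Q$, which gives \eqref{eq:signs}. If $K=\gamma$, the bound of Lemma~\ref{lem:valuable} is $\gamma(1-\gamma^2)\le2/(3\sqrt3)$. Otherwise $\gamma>(\sqrt5-1)/2$, and the bound is $1/(2+\gamma)<0.382$.
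\end{proof}

\subsection{The barrier cannot be lowered to $1/e$}
Theorem~\ref{thm:exact} might suggest that the measured process is the best stationary process. It is not. Capping its direction is an idea of Ene and Nguyen \cite{EN16}, who recover the resulting loss by a separate double greedy step. We show that the run itself recovers enough. The cap hurts only on optimal coordinates that are moving, and their progress gives a second lower bound on the current value. We need two linear estimates.

\begin{lemma}\label{lem:linear}
Let $\OPT=1$. There are $\pi,\sigma\in\mathbb{R}_+^X$ with $\pi(X)\le1$ and $\sigma(X)\le1$ such that, for all $x,z\in[0,1]^X$,
\[
G(x,\zero)\ \ge\ 1-\pi\cdot(\one-x)\ \ge\ \pi\cdot x,
\qquad
G(x,z)\ \ge\ G(x,\zero)-\sigma\cdot z .
\]
\end{lemma}

\begin{proof}
Let $X=\{1,\dots,n\}$, $V(x)=G(x,\zero)$ and $\pi_i=V(\one_{\{1,\dots,i\}})-V(\one_{\{1,\dots,i-1\}})$. The gradient is antitone and $o$ is optimal in a packing polytope, so $\pi_i\ge V(\one)-V(\one_{X\setminus\{i\}})\ge0$. Also $\pi(X)=1-V(\zero)\le1$. Raise the coordinates from $\zero$ to $x$ in order. By antitonicity and concavity, step $i$ gains at least $\pi_ix_i$. Thus $V(x)\ge V(\zero)+\pi\cdot x=1-\pi\cdot(\one-x)$.

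For $\sigma$ we use a theorem of Edmonds \cite{E70}. If $\psi$ is submodular and $\psi(\emptyset)=0$, then there is a vector $u\le\zero$ with $u(S)\le\psi(S)$ for all $S$ and $u(X)=\min_S\psi(S)$. Apply this to $\psi(S)=G(\one,\one_S)-1\ge-1$, and put $\sigma=-u$. Let $S$ be obtained by rounding $z$ independently. Concavity in each coordinate gives $G(\one,z)\ge\mathbf{E}[G(\one,\one_S)]\ge1-\sigma\cdot z$. By antitonicity,
\[
G(x,z)-G(x,\zero)\ \ge\ G(\one,z)-G(\one,\zero)\ \ge\ -\sigma\cdot z .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:beyond}
Every run of the stationary process $(1-y,\,9/10)$ satisfies $F(y(1))\ge0.3695\,\OPT$.
\end{theorem}

\begin{proof}
Scale so that $\OPT=1$. Let $\gamma=9/10$ and $\beta=(1-\gamma)/\gamma=1/9$. The front is $a(t)=1-e^{-\gamma t}$. Put $s=3/4$, $A=a(s)$ and $D=1-A$. Let $Z=\{i\colon g_i(s)<0\}$ and $\zeta=\sigma(Z)$.

\emph{The value at time $s$.} Write $y=y(s)$, and let $y_Z$ agree with $y$ on $Z$ and vanish elsewhere. For $i\notin Z$, the derivative $\partial G/\partial z_i$ at $(y,y)$ is $(1-o_i)g_i(s)\ge0$. It stays non-negative at lower points, so $G(y,y)\ge G(y,y_Z)$. Concavity on the segment from $(\zero,y_Z)$ to $(y/A,y_Z)$ and Lemma~\ref{lem:linear} now give
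\begin{equation}\label{eq:progress}
\Phi(s)\ \ge\ A\,G(y/A,y_Z)\ \ge\ \pi\cdot y-A\,\sigma\cdot y_Z\ \ge\ \pi\cdot y(s)-A^2\zeta .
\end{equation}

\emph{Before time $s$.} Consider $u=\gamma o+(1-\gamma)(\one-o)\circ v(t)$. It lies in $P$, since $P$ is convex and down-monotone. Its entries are at most $\gamma o_i+\gamma(1-o_i)=\gamma$. Comparing $v(t)$ with $u$ gives
\[
\Phi'=\sum_iy_i'g_i\ \ge\ \gamma\sum_io_i(1-y_i)g_i+(1-\gamma)\sum_i(1-o_i)y_i'g_i .
\]
Subtracting $(1-\gamma)\Phi'$ and dividing by $\gamma$, we get $\Phi'\ge\sum_io_i(x_i-y_i)g_i$ for $x=\one-\beta y'$. Here $y\le x\le\one$, because $0\le y_i'\le\gamma(1-y_i)$. By \eqref{eq:tangent}, \eqref{eq:height} and Lemma~\ref{lem:linear},
\[
\Phi'+\Phi\ \ge\ G(x,y)\ \ge\ e^{-\gamma t}\big(1-\beta\,\pi\cdot y'\big).
\]
Multiply by $e^{t-s}$ and integrate over $[0,s]$. Since $e^{t-s}e^{-\gamma t}\le D$ on this interval,
\[
\Phi(s)\ \ge\ \frac{D-e^{-s}}{1-\gamma}-\beta D\;\pi\cdot y(s).
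\]
Together with \eqref{eq:progress}, this yields
\begin{equation}\label{eq:ats}
(1+\beta D)\,\Phi(s)\ \ge\ \frac{D-e^{-s}}{1-\gamma}-\beta DA^2\zeta .
\end{equation}

\emph{After time $s$.} The coordinates in $Z$ no longer move, so $\sigma\cdot y(t)\le a(t)-\zeta(a(t)-A)$. Comparing $v(t)$ with $\gamma o$, and using \eqref{eq:tangent} and Lemma~\ref{lem:linear}, we obtain
\[
\Phi'+\gamma\Phi\ \ge\ \gamma\,G(\one,y)\ \ge\ \gamma\big(e^{-\gamma t}+\zeta(D-e^{-\gamma t})\big).
\]
Let $\theta=\gamma(1-s)=0.225$. Multiplying by $e^{\gamma(t-1)}$ and integrating over $[s,1]$ gives
\[
\Phi(1)\ \ge\ e^{-\theta}\Phi(s)+\theta e^{-\gamma}+\zeta D\big(1-(1+\theta)e^{-\theta}\big).
\]
By \eqref{eq:ats}, $\Phi(1)\ge C_0+(C_1-C_2)\zeta$, where
\[
C_0=\frac{e^{-\theta}(D-e^{-s})}{(1-\gamma)(1+\beta D)}+\theta e^{-\gamma},\quad
C_1=D\big(1-(1+\theta)e^{-\theta}\big),\quad
C_2=\frac{e^{-\theta}\beta DA^2}{1+\beta D}.
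\]
To within $10^{-6}$ we have $D=0.509156$, $e^{-s}=0.472367$, $e^{-\theta}=0.798516$ and $e^{-\gamma}=0.406570$. Hence $C_0>0.3695$ and $C_1>0.011>C_2$. As $\zeta\ge0$, the theorem follows.
\end{proof}

\section{The Combined Algorithm}
Algorithm~2 of \cite{FFS11} returns the best of the following five points.
\begin{enumerate}
\item The endpoint $y^1(1)$ of a run $y^1$ of the plain process on $P$.
\item The best point of the form $y^1(1)-y^1(t)$.
\item An approximate maximizer of $F$ over the box below $y^1(1)$.
\item The endpoint $y^2(1)$ of a run $y^2$ of the plain process on $P'=\{v\in P\colon v\le\one-y^1(1)\}$.
\item The best point of the form $y^2(1)-y^2(t)$.
\end{enumerate}
The analysis in \cite{FFS11} uses the subroutine of step~3 only through its factor $0.4$. Part~(b) below limits every analysis of that kind, even if the factor of the subroutine is raised to $1/2$. Part~(c) holds for any subroutine.

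\begin{theorem}\label{thm:combined}
\begin{enumerate}
\item[(a)] The combined algorithm always returns a value of at least $(1-\ln2)\OPT$.
\item[(b)] There is a directed cut instance on three elements on which it returns $\frac{23}{60}\OPT$, for some tie-breaking and some $\frac12$-approximate answer in step~3.
\item[(c)] There is an instance on which both runs are unique and every point below either endpoint has value less than $0.439\,\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:exact}, applied to step~1.

For (b), order the coordinates as $(w,c,h)$ and let $P=\{v\in[0,1]^3\colon v_w+v_h\le1\}$. With $\mu=(y_w+y_c)/2$, let
\[
F(y)=\mu(1-y_h)+\tfrac12y_h(1-\mu)=\tfrac13+\tfrac32\big(\tfrac23-y_h\big)\big(\mu-\tfrac13\big).
\]
Then $\OPT=F(1,1,0)=1$. At $(0,t,t)$ all three derivatives equal $\frac12-\frac{3t}4$. So the first run may use the direction $(0,1,1)$ until time $\frac23$. From then on $\partial_wF=\partial_cF=0\ge\partial_hF$, and it may use $(1,\frac12,0)$. It ends at $(\frac13,\frac56,\frac23)$, with value $\frac13$.

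In step~2, a time $t\le\frac23$ gives the value $\frac13+\frac32t(\frac14-\frac t2)\le\frac13+\frac3{64}$. Later times give $\mu\le\frac14$, and hence a value of at most $\frac13$. The maximum over the box in step~3 is $\frac7{12}$, so $y^1(1)$ itself is a $\frac12$-approximate answer.

The polytope $P'$ is the box below $(\frac23,\frac16,\frac13)$. The second run uses this corner as its direction until $\mu=\frac13$, at time $\frac45$. Then $h$ stops, while $w$ and $c$ continue. The run ends with $\mu=\frac5{12}$ and $y_h=\frac4{15}$, and its value is $\frac13+\frac1{20}=\frac{23}{60}$. In step~5 we have $\mu>\frac13$ only for $t<\frac15$. There the value is $\frac13+\frac18(\frac25+\frac t3)(1-5t)\le\frac{23}{60}$.

For (c), take the instance of Lemmas~\ref{lem:gadget} and~\ref{lem:worthless} for the process $(1,\frac59)$ and $T=\frac45$, with $\delta\le\frac12$. Add the constraint $v_c\le\frac59$ to $P$. The set $\{w\}$ is still feasible, so $\OPT\ge1$. Now $P$ itself bounds every coordinate other than $w$ by $\frac59$, and \eqref{eq:U} forces $v_w=0$ with or without a cap. Hence $y^*$ is also the unique run of the plain process.

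Its endpoint has $y_w=0$, $y_c=y_h=\frac49$ and $y_i=\delta$ on $B$. The constraints $v\le\one-y^*(1)$ are therefore redundant. So $P'=P$, and the second run repeats the first. With $\bar a(t)=\min\{\frac{5t}9,\frac49\}$ we compute
\[
R(1)=\int_0^1e^{t-1}\big(1-\bar a(t)\big)\,dt=\frac{5+5e^{-1/5}-14e^{-1}}{9}<0.4382 .
\]
Since $R'(1)=\frac59-R(1)>0$, we have $J(1)=R(1)$. Taking $\epsilon$ small proves (c).
\end{proof}

\end{document}
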